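# LIMITS OF THE STOCHASTIC MAXIMUM PRINCIPLE FOR NOISE-FREE SCALAR OUTPUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how far the closed loop maximum principle of Kushner [1, Section 7] can be strengthened. There the control is a Lipschitz function of the present value of an output $y$, and an optimal control maximizes the conditional expectation of the Hamiltonian given $y(t)$. Conditioning on the presently available variables also appears in Fleming [2] and in Tottori and Kobayashi [3]. When the control may use past observations, as in Haussmann [4] and Bayer et al. [5], one conditions on those. In all such results known to us, one conditions only on the data on which the control is allowed to depend.

We treat a scalar output whose own equation contains no noise and is entered additively by the control. The control set is compact and convex, and no common bound is placed on the Lipschitz constants of the feedbacks. There are three results.

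(a) For a continuously differentiable system with expectation constraints, and an optimal feedback which is $C^1$ in $y$ and piecewise continuous in $t$, the maximum principle holds given $y(t),\dot y(t),\ddot y(t)$, at almost all times where these derivatives exist w.p.1 (Theorem 1). The control still depends on $y(t)$ and $t$ alone.

(b) Let the output be a Brownian motion integrated $k\ge2$ times, with a specified heavy-tailed initial law. The mean displacements which a feedback with values in $[0,1]$ produces at two different noise intensities are comparable, with a constant independent of the feedback (Theorem 2).

(c) Hence the principle can fail given the germ of the output at $t$, even for outputs with any prescribed finite number of derivatives. In an example with $k=2$, it fails for *every* $\sigma$-algebra within the germ which is strictly larger than that of (a). It also fails if any one past value of the output is added (Theorem 3).

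That time-varying output feedback can do more than constant feedback is known in stabilization theory; see Moreau and Aeyels [6]. Our variations are built from sliding motions (Utkin [7]), and the separation argument is that of Neustadt [8] and [1]. The lower bound combines the order preserving property of scalar equations, the geometry of Kolmogorov operators (Lanconelli and Polidoro [9]), and a covering argument of Calderón–Zygmund type (Stein [10]). One question is left open. The output in the example with $k=2$ has no third derivative, and we do not decide whether a third derivative can be added to (a) when it exists.

Section 2 states the problem. Section 3 constructs the basic feedback, Section 4 turns it into a variation, and Section 5 proves the maximum principle. The lower bound is in Section 6 and the examples are in Section 7.

## 2. Problem Formulation and Background

**Notation.** A prime on a vector denotes transpose. The letter $K$ denotes constants which may change from line to line. All $\sigma$-algebras are completed.

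**The Problem.** Let $z$ be a vector Brownian motion, and let $x(0)$ be given, square integrable and independent of $z$. The system is

$$dx=f(x,u(y,t),t)\,dt+\sigma(x,t)\,dz,\qquad x=(x_0,\dots,x_n)',\quad y=x_1,\quad 0\le t\le T. \tag{1}$$

Let $U$ be a compact convex subset of a Euclidean space. A control is *admissible* if it is a Borel function $u:R\times[0,T]\to U$ which is Lipschitz in $y$, uniformly in $t$. The Lipschitz constant may depend on $u$.

Fix finitely many times $t_j$, let $\mathbf x$ be the vector of all the $x(t_j)$, and put

$$Q_l(u)=E\tilde Q_l(\mathbf x,E\mathbf x)$$

for finitely many $l\ge0$. The problem is to minimize $Q_0$, where each $l\ge1$ carries either the constraint $Q_l\le0$ or the constraint $Q_l=0$. Let $\hat u$ be optimal, with trajectory $\hat x$ and output $\hat y$.

**Assumptions.**

(I-1) The functions $f,\sigma$ are continuous, with bounded continuous derivatives $f_x,f_u,\sigma_x$.

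(I-2) The row of $\sigma$ belonging to $y$ vanishes, and $f_1(x,u,t)=h(x,t)+b(y,u,t)$. For each $y,t$, the function $b(y,\cdot,t)$ is constant on no nonempty relatively open subset of $U$.

(I-3) The $\tilde Q_l$ are $C^1$, with gradients of at most linear growth.

(I-4) Each $\hat u(\cdot,t)$ is $C^1$, and $\hat u$ is jointly continuous except at finitely many times.

Put $F(x,t)=f(x,\hat u(x_1,t),t)$ and $\hat v(t)=F_1(\hat x(t),t)$, so that $\hat v$ is the velocity of $\hat y$. A time $s\in(0,T)$ is *regular* if it is neither a $t_j$ nor an exceptional time of (I-4), and the derivative $\hat a(s)$ of $\hat v$ at $s$ exists w.p.1. If the paths of $\hat v$ are differentiable almost everywhere, almost all times are regular, by Fubini's theorem. Define

$$\mathscr J_s=\sigma(\hat y(s),\hat v(s),\hat a(s)).$$

**The Linearized Equations.** With $\sigma_i$ the columns of $\sigma$, let

$$d\Phi(t,s)=F_x(\hat x,t)\Phi(t,s)\,dt+\sum_i\sigma_{i,x}(\hat x,t)\Phi(t,s)\,dz_i,\qquad \Phi(s,s)=\text{identity}.$$

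By (I-3), $Q_l$ is continuously Fréchet differentiable as a function of $\mathbf x\in L^2$. Its differential at the optimum is

$$dQ_l(\delta x)=\sum_jE\,\hat Q_{lj}'\,\delta x(t_j).$$

Here $\hat Q_{lj}$ is the gradient of $\tilde Q_l$ in $x(t_j)$ plus the expectation of its gradient in $Ex(t_j)$.

For an equation $\dot y=W(t)+\phi(y,t)$, we call $D(t)=\int_0^t\phi(y(s),s)\,ds$ the *displacement*. The following standard fact is used for both main theorems.

**Lemma 1.** *Let $\phi$ be bounded, Borel and uniformly Lipschitz in $y$. Let $\dot y_i=W_i+\phi(y_i,t)$, with $W_1\le W_2$ and $y_1(0)\le y_2(0)$. Then*

$$D_1(t)\le D_2(t)+y_2(0)-y_1(0)+\int_0^t(W_2-W_1)\,ds.$$

**Proof.** Gronwall's inequality for $(y_1-y_2)^+$ gives $y_1\le y_2$, which is the assertion. Q.E.D.

## 3. A Feedback Which Senses Acceleration

The feedback is a family of thin moving barriers. A barrier pushes only those paths which it overtakes slowly, and it pushes longest when the two accelerations nearly agree.

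**Lemma 2.** *Let $\psi:R\to[0,1]$ be continuous, compactly supported and not identically zero, and let $0<\eta<1$. There is a $C\ge1$ such that for each $R_0>0$ there are $\kappa,\rho>0$ with the following property. For every bounded interval $I$ and every $V<\infty$, there is a Borel function $\phi:R\times[0,1]\to[0,C\kappa]$, uniformly Lipschitz in $y$, such that every solution of $\dot y=W+\phi(y,t)$ satisfies*

$$\sup_{t\le1}|D(t)-\kappa t\,1_I(v)\psi(a)|\le11\eta\kappa \tag{2}$$

*whenever*

$$\sup_{t\le1}|W(t)-v-at|\le\eta\kappa,\quad |a|\le R_0,\quad |v|\le V,\quad \operatorname{dist}(v,\partial I)\ge\rho. \tag{3}$$

**Proof.** We work on a long interval $[0,M]$ and rescale at the end.

$1^\circ$. Put $\vartheta(w)=w1_{(0,1)}(w)$ and

$$L(w,a)=\int_0^1\vartheta(w-at)\,dt,\qquad g(a)=\tfrac12\int_R L(w,a)^2\,dw.$$

Then $0\le L\le1$ and $0\le g\le1/4$. For $|a|>1$, the function $L(\cdot,a)$ is at most $1/(2|a|)$, equals this value on an interval of length $|a|-1$, and vanishes outside an interval of length $|a|+1$. Hence $g(a)=1/(8|a|)+O(a^{-2})$. It follows that, as $A\to\infty$,

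$$\frac4{\log A}\int g(\alpha)\psi(a-\alpha/A)\,d\alpha\to\psi(a)\quad\text{uniformly in }a.$$

Indeed, for fixed $\delta>0$, the range $|\alpha|>\delta A$ contributes $O(1)$ to the integral. On the remaining range $g$ has mass $\frac14\log A+O(1)$, and the argument of $\psi$ is within $\delta$ of $a$.

Let $\alpha$ be random with density $\psi(\alpha/A)/(A\int\psi)$, and put $c=\log A/(4A\int\psi)$. Fix $A$ so large that $c\le1$ and that $\bar g(a)=Eg(a-\alpha)$ satisfies

$$|\bar g(a)-c\psi(a/A)|\le\eta c\quad\text{for all }a. \tag{4}$$

The number $c$ does not depend on $R_0$.

$2^\circ$. Choose an integer $N$ such that $|a-\alpha|\le N-3$ w.p.1 whenever $|a|\le AR_0+1$. For $j=0,\dots,M-1$ and $i$ modulo $N$, take independent variables $\alpha_j,\beta_j,\gamma_{ji}$. The $\alpha_j$ are distributed as $\alpha$, and the others are uniform on $[0,1)$. For all integers $i,m$, define the *barriers*

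$$c_{jim}(t)=m+\gamma_{ji}+(i+\beta_j)(t-j)+\tfrac12\alpha_j(t-j)^2,\qquad j\le t<j+1.$$

Fix $v$ and $|a|\le AR_0+1$, and put $w_{ji}(t)=\dot c_{jim}(t)-v-at$. Call the index $i$ *active* when $0<w_{ji}(t)<1$. Since $\alpha_j\ne a$ w.p.1, exactly one index is active at all but finitely many times. In $[j,j+1)$ the active indices are consecutive, there are fewer than $N$ of them, and each is active on one interval.

Define the *ideal motion* from $y(0)=0$ as follows. While $i$ is active, the point moves with velocity $v+at$ until a barrier of index $i$ overtakes it from below, and then it moves with that barrier. Let $d\in[0,1)$ be its height above the nearest lower barrier of index $i$ when $i$ becomes active. The displacement during this interval is

$$\big(L(i+\beta_j-v-aj,\ a-\alpha_j)-d\big)^+ .$$

The phase $\gamma_{ji}$ has not influenced the earlier motion. So $d$ is conditionally uniform, and averaging over it gives $L^2/2$. Sum over $i$ and average over $\beta_j,\alpha_j$. The displacement in $[j,j+1)$, which lies in $[0,1]$, thus has conditional mean $\bar g(a)$ given the variables of the earlier intervals. By the Azuma–Hoeffding inequality,

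$$P\{\max_{j\le M}|D(j)-j\bar g(a)|>\eta cM\}\le2\exp(-\eta^2c^2M/2).$$

Let $h_0\le\eta c$ be the reciprocal of a positive integer. Consider the grid of pairs $(v,a)$ with $v\in h_0\mathbb Z$, $a\in(h_0/M)\mathbb Z$ and $|a|\le AR_0+1$. The shear $y\mapsto y+Nt$ permutes the barriers, so the ideal displacement has period $N$ in $v$. The whole grid therefore gives only $O(M)$ distinct events.

Take $M$ large, with $\eta cM\ge1$. We can then fix a realization in which, at every grid point, all $\alpha_j\ne a$, all the heights $d$ are positive, and

$$\sup_{t\le M}|D(t)-t\bar g(a)|\le2\eta cM. \tag{5}$$

We also take $M$ so large that $\psi(\cdot/A)$ varies by at most $\eta$ over distances $1/M$.

$3^\circ$. Given a bounded interval $I$, keep only the barriers with $i\in I$. For $j\le t<j+1$ put

$$\phi_r(y,t)=\max_{i\in I,\ m}\big(1-|y-c_{jim}(t)|/r\big)^+,$$

an empty maximum being zero. Every active index satisfies $|i-v|<\rho_0=(AR_0+1)M+N$. Take a grid point with $\operatorname{dist}(v,\partial I)\ge\rho_0$. All its active indices are kept if $v\in I$, and none otherwise.

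Let $\dot y_r=v+at+\phi_r(y_r,t)$, with $y_r(0)=0$. We claim that, as $r\to0$, $y_r$ tends uniformly to the ideal motion if $v\in I$, and to $vt+at^2/2$ otherwise.

The $y_r$ are equi-Lipschitz. Let $y$ be a subsequential limit. Then $0\le\dot y-v-at\le1$, and this quantity vanishes off the kept barriers. Almost everywhere on $\{y=c_{jim}\}$ it equals $w_{ji}$. So only barriers with an active index contribute, and the claim follows for $v\notin I$.

For $v\in I$, use induction over the intervals of activity. While $i$ is active, $y_r$ cannot cross $c_{jim}$ downward, since $\dot y_r-\dot c_{jim}=1-w_{ji}>0$ at a contact. The height of $y$ above the lower barrier thus starts at $d\in(0,1)$ and stays nonnegative. It does not increase, and it decreases at rate $w_{ji}$ while positive. This is the ideal motion.

Only finitely many grid points have $|v|\le V+3$. By (4) and (5), we can fix $r$ so that, for those among them with $\operatorname{dist}(v,\partial I)\ge\rho_0$, the displacement under $\phi_r$ satisfies

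$$\sup_{t\le M}|D(t)-ct\,1_I(v)\psi(a/A)|\le4\eta cM. \tag{6}$$

Since $\phi_r$ has period 1 in $y$, this holds for every integer $y(0)$.

$4^\circ$. Now let $y(0)$ be arbitrary, and suppose that $|W-v-at|\le\eta c$ on $[0,M]$, with $|a|\le AR_0$, $|v|\le V$ and $\operatorname{dist}(v,\partial I)\ge\rho_0+3$. Choose grid points $(v_\pm,a_0)$ with $|a-a_0|\le h_0/M$ and $2\eta c\le\pm(v_\pm-v)\le3\eta c$. Then

$$0\le\pm(v_\pm+a_0t-W)\le5\eta c.$$

Apply Lemma 1, using the integers next to $y(0)$ as starting points. By (6),

$$|D(t)-ct\,1_I(v)\psi(a/A)|\le4\eta cM+1+5\eta cM+\eta cM\le11\eta cM.$$

Finally divide $t$ by $M$ and $y$ by $AM^2$. Velocities are divided by $AM$ and accelerations by $A$. The lemma follows with $\kappa=c/(AM)$, $C=1/c$ and $\rho=(\rho_0+3)/(AM)$. Q.E.D.

## 4. The Enlarged Cone of Variations

Fix a regular time $s$ and a point $w\in U$, and put $G(x,t)=f(x,w,t)-F(x,t)$. This function is bounded and Lipschitz in $x$. By (I-2), its component $G_1=\Delta(y,t)$ depends only on $y,t$.

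Let $\psi$ be as in Lemma 2. Let $H,I$ be bounded open intervals such that $\Delta(\cdot,s)\ne0$ on $\bar H$ and

$$P\{\hat y(s)\in\partial H\}=P\{\hat v(s)\in\partial I\}=0.$$

These data define the *elementary variation*

$$\delta x(t)=1_{\{t>s\}}\Phi(t,s)\,\xi\,G(\hat x(s),s),\qquad 
\xi=\frac{1_H(\hat y(s))\,1_I(\hat v(s))\,\psi(\hat a(s))}{|\Delta(\hat y(s),s)|}, \tag{7}$$

where $\xi=0$ if $\hat y(s)\notin H$. Write $Q$ for the vector of the $Q_l$.

**Lemma 3.** *Assume (I-1)–(I-4). Let $\delta x^1,\dots,\delta x^m$ be elementary variations, and let $r>0$. For all small $\epsilon>0$ there are admissible controls $u_\lambda$, $\lambda\in[0,1]^m$, such that $Q(u_\lambda)$ is continuous in $\lambda$ and*

$$\Big|Q(u_\lambda)-Q(\hat u)-\epsilon\sum_i\lambda_i\,dQ(\delta x^i)\Big|\le r\epsilon. \tag{8}$$

**Proof.** Fix $0<\eta<1$. Constants $K$ will not depend on $\eta$, and all limits will be uniform in $\lambda$. We describe the case where each $\Delta_i>0$ on $\bar H_i$. For a variation with $\Delta_i<0$, apply Lemma 2 to $-y$, with $-I_i$ and $\psi_i(-\cdot)$.

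$1^\circ$. Let $C_i$ be given by Lemma 2. Choose $R_0$ so that, for all $i$,

$$C_i^2\,P\{|\hat v(s_i)|+|\hat a(s_i)|\ge R_0\}\le\eta^2.$$

Let $\kappa_i$ correspond to $R_0$, and put $\tau_i=(\epsilon/\kappa_i)^{1/2}$. Choose disjoint intervals $[\bar s_i,\bar s_i+\tau_i)$ with $0\le\bar s_i-s_i=O(\sqrt\epsilon)$. Let $\phi_i$ be the feedback of Lemma 2 for the interval $I_i/\tau_i$ and $V=R_0/\tau_i$. Put $\chi_i(y)=\min\{1,\operatorname{dist}(y,H_i^c)/\epsilon\}$ and

$$\pi_i(y,t)=\frac{\chi_i(y)\,\tau_i}{\Delta_i(y,t)}\,\phi_i\Big(\frac y{\tau_i^2},\frac{t-\bar s_i}{\tau_i}\Big)\quad\text{for } y\in H_i,\ \ \bar s_i\le t<\bar s_i+\lambda_i\tau_i,$$

with $\pi_i=0$ elsewhere. For small $\epsilon$, $\pi_i$ is Lipschitz in $y$ and has values in $[0,1]$. Consider the relaxed system

$$dx=\Big[F(x,t)+\sum_i\pi_i(y,t)G_i(x,t)\Big]dt+\sigma(x,t)\,dz. \tag{9}$$

On every path $\int\pi_i\,dt\le KC_i\epsilon$. Hence $E\sup_t|x-\hat x|^2=O(\epsilon^2)$, by an estimate which uses only the Lipschitz constants of $F$ and $\sigma$.

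On $[\bar s_i,\bar s_i+\lambda_i\tau_i)$ we have $\dot y=W+\chi_i\tau_i\phi_i$, where $W(t)=F_1(x(t),t)$. Since $s_i$ is regular and $\epsilon=o(\tau_i)$,

$$\tau_i^{-1}\sup_t|W(t)-\hat v(s_i)-\hat a(s_i)(t-s_i)|\to0$$

in probability, the supremum being over that interval. With probability tending to one, $\chi_i(y(t))=1_{H_i}(\hat y(s_i))$ throughout the interval.

Pass to the variables $y/\tau_i^2$ and $(t-\bar s_i)/\tau_i$, and put

$$a=\hat a(s_i),\qquad v=[\hat v(s_i)+a(\bar s_i-s_i)]/\tau_i.$$

Continue the rescaled $W$ by $v+at$ after time $\lambda_i$. Then (3) holds, and $1_{I_i/\tau_i}(v)=1_{I_i}(\hat v(s_i))$, outside an event of probability at most $\eta^2/C_i^2+o(1)$. Use (2) off this event and the pathwise bound on it. Since $\kappa_i\tau_i^2=\epsilon$,

$$\limsup_{\epsilon\to0}E\Big|\epsilon^{-1}\int\pi_i\,dt-\lambda_i\xi_i\Big|^2\le K\eta^2. \tag{10}$$

$2^\circ$. The process $(x-\hat x)/\epsilon$ solves a linear integral equation with forcing term $\epsilon^{-1}\sum_i\int_0^t\pi_iG_i\,ds$. Its coefficients are the averages of $F_x$ and $\sigma_{j,x}$ over the segment from $\hat x$ to $x$. They are bounded and converge in measure to their values at $\hat x$. The process $\sum\lambda_i\delta x^i$ solves the equation with these limiting coefficients and forcing term $\sum\lambda_i\xi_iG_i(\hat x(s_i),s_i)1_{\{t>s_i\}}$.

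Both forcing terms are bounded uniformly in $\epsilon$. By (10), their mean square difference has upper limit at most $K\eta^2$ at each $t$ other than the $s_i$. Gronwall's inequality gives

$$\limsup_{\epsilon\to0}E\Big|\epsilon^{-1}(x(t_j)-\hat x(t_j))-\sum_i\lambda_i\delta x^i(t_j)\Big|^2\le K\eta^2.$$

Choose $\eta$ small. By the differentiability of $Q$, the solution of (9) satisfies (8), with $r/2$ in place of $r$, for all small $\epsilon$.

$3^\circ$. Fix such an $\epsilon$. With $\{\cdot\}$ the fractional part, define

$$u_\lambda=\hat u+\sum_i(w_i-\hat u)\min\big[1,\ \mu(\pi_i(y,t)-\{\nu t\})^+\big].$$

At most one term of the sum is nonzero at any time, so $u_\lambda$ is admissible. For fixed $\mu$, the closed loop drifts are Lipschitz in $x$ uniformly in $\nu,\lambda$. A change of $\lambda$ alters the drift by a bounded amount on a time set of proportional length. So the maps $\lambda\mapsto\mathbf x\in L^2$ are Lipschitz uniformly in $\nu$.

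As $\nu\to\infty$, the drift converges, weakly in $t$ for each $x$, to its average over the fractional part. By the uniform Lipschitz bound, its time integrals converge along every continuous path. Gronwall's inequality then gives $L^2$ convergence of the solutions, which is uniform in $\lambda$ by equicontinuity. The averaged drift differs from that of (9) by at most $K/\mu$. Taking $\mu$ and then $\nu$ large proves (8). Q.E.D.

## 5. The Maximum Principle

**Theorem 1.** *Assume (I-1)–(I-4). There are numbers $\alpha_l$, not all zero, which are nonpositive for the cost and the inequality constraints and zero for the inactive constraints, with the following property. Put*

$$p'(t)=\sum_l\alpha_l\sum_{j:\,t_j>t}\hat Q_{lj}'\,\Phi(t_j,t).$$

*Then at every regular time $t$, w.p.1,*

$$E\big\{p'(t)[f(\hat x(t),w,t)-F(\hat x(t),t)]\ \big|\ \mathscr J_t\big\}\le0\qquad\text{for all }w\in U. \tag{11}$$

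**Proof.** Delete the inactive constraints from $Q$. By (8), they remain satisfied when $\epsilon$ is small. Let $\mathscr K$ be the convex cone generated by the vectors $dQ(\delta x)$, with $\delta x$ elementary, and by the unit vectors $e_l$ belonging to the cost and the inequality constraints.

Suppose that $\mathscr K$ is the whole space. Express each coordinate vector and its negative through the generators. This gives finitely many variations and a representation of every vector $\zeta$ as

$$\zeta=\sum_i\lambda_i(\zeta)\,dQ(\delta x^i)+n(\zeta).$$

Here $\lambda_i\ge0$, $n$ is a nonnegative combination of the generating $e_l$, and both are continuous and positively homogeneous. Choose $r$ so that all $\lambda_i(\zeta)\le1$ for $|\zeta|\le2r$. By Lemma 3, the map

$$\Psi(\zeta)=\epsilon^{-1}[Q(u_{\lambda(\zeta)})-Q(\hat u)]+n(\zeta)$$

is continuous on this ball, and $|\Psi(\zeta)-\zeta|\le r$. Brouwer's theorem, applied to $\zeta-\Psi(\zeta)-re_0$, gives a point with $\Psi(\zeta)=-re_0$. The corresponding control satisfies the constraints and costs less than $\hat u$, a contradiction.

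So there is a nonzero $\alpha$ with $\alpha'\zeta\le0$ on $\mathscr K$. This gives the signs. It also gives $E[\xi\,p'(s)G(\hat x(s),s)]\le0$ for every variation (7). Letting $H,I,\psi$ vary, we obtain the inequality in (11) for each fixed $w$, w.p.1 on the event $\{\Delta(\hat y(s),s)\ne0\}$.

Apply this to a countable dense subset of $U$. By (I-2), at each sample point those of its members with $\Delta\ne0$ are still dense. The left side of (11), computed with a regular conditional distribution, is continuous in $w$. So (11) holds for all $w$. Q.E.D.

## 6. The Lower Bound

The notation of this section is independent of Sections 3–5. Fix $k\ge2$. For $\theta>0$ and a scalar Brownian motion $z$, let $X=(v_0,\dots,v_k)'$, with $v_0=y$, solve

$$dy=[v_1+u(y,t)]\,dt,\qquad dv_i=v_{i+1}\,dt\ \ (1\le i<k),\qquad dv_k=\theta\,dz \tag{12}$$

on $[0,1]$. Let $X(0)$ have density $m(X)=\text{const}\cdot(1+|X|)^{-k-4}$, and let $U=[0,1]$. The solution with $u=0$ is called *free*. Define the *push measure* and its mass by

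$$\mu(B)=E\int_0^11_B(t,X(t))\,u(y(t),t)\,dt,\qquad J_\theta(u)=E\int_0^1u(y(t),t)\,dt.$$

Constants depend on $k$ and the noise intensities, but never on $u$.

**The Geometry.** Let $S$ be the matrix of the free drift. Put

$$\beta=k+\tfrac12,\qquad D_r=\operatorname{diag}(r^{\beta-i})_{i=0}^k,\qquad q=\sum_{i=0}^k(\beta-i),\qquad s=q+\beta,\qquad L=\beta(k+4).$$

As in [9], the points $Z=(t,X)$ form a group under

$$(t,X)\circ(\bar t,\bar X)=(t+\bar t,\ e^{\bar tS}X+\bar X),$$

and the dilations $\delta_r(t,X)=(rt,D_rX)$ are automorphisms. Put

$$\|Z\|=\max\{|t|,\ \max_i|v_i|^{1/(\beta-i)}\},\qquad d(Z,\bar Z)=\|Z^{-1}\circ\bar Z\|.$$

By homogeneity, $d$ is symmetric and satisfies the triangle inequality, both up to constant factors. The ball $B(Z,r)=\{d(Z,\cdot)\le r\}$ has volume $\text{const}\cdot r^{q+1}$.

All centers below have time coordinate in $[0,1]$, and we write $m(Z)=m(X)$. For two such points,

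$$\big(m(Z)/m(\bar Z)\big)^{\pm1}\le K(1+d(Z,\bar Z))^L. \tag{13}$$

The free state is $e^{tS}X(0)$ plus an independent Gaussian vector. Its density therefore lies between $m/K$ and $Km$ for $0\le t\le1$.

For $0<r\le1$ define the *potential*

$$\mathscr P_\mu(Z,r)=\frac1{m(Z)}\int\frac{\mu(d\bar Z)}{(r+d(Z,\bar Z))^s\,(1+d(Z,\bar Z))^L}.$$

**Lemma 4.** *If the balls $B(Z_i,r_i)$ are disjoint, $r_i\le1$, and $\mathscr P_\mu(Z_i,r_i)\ge\lambda>0$, then*

$$\sum_im(Z_i)r_i^s\le KJ_\theta(u)/\lambda.$$

**Proof.** We may suppose the family finite. Split the integral into dyadic shells. For each $i$ there is then a $j\ge0$ such that, with $\rho_i=2^jr_i$,

$$\mu(B(Z_i,\rho_i))\ge K^{-1}\lambda\,2^{-j}m(Z_i)\rho_i^s(1+\rho_i)^L. \tag{14}$$

Consider the indices with a given $j$. In order of decreasing radius, select disjoint balls $B(Z_i,\rho_i)$ so that each $B(Z_l,\rho_l)$ meets a selected ball of no smaller radius. Assign $l$ to such a ball.

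The original balls assigned to $i$ are disjoint, lie in $B(Z_i,K\rho_i)$, and have $r_l\le2^{-j}\rho_i$. Since $s=(q+1)+(\beta-1)$, comparison of volumes, (13) and (14) give

$$\sum_lm(Z_l)r_l^s\le Km(Z_i)(1+\rho_i)^L(2^{-j}\rho_i)^{\beta-1}\rho_i^{q+1}\le\frac K\lambda\,2^{-j(\beta-2)}\mu(B(Z_i,\rho_i)).$$

Sum over the selected $i$ and then over $j$, using $\beta>2$. Q.E.D.

**Local Coordinates.** Fix $Z=(t_*,X_*)$ and $r\le1$. Define $\tilde X$ by

$$X(t_*+rt)=e^{rtS}X_*+D_r\tilde X(t),\qquad 0\le t_*+rt\le1.$$

Then $\tilde X$ solves (12) with the same $\theta$, a new Brownian motion, and the feedback

$$\tilde u(y,t)=r^{1-\beta}u\big((e^{rtS}X_*)_0+r^\beta y,\ t_*+rt\big)\ge0.$$

This feedback is Lipschitz in $y$ and does not depend on $\theta$.

Let $\tilde E=E/(m(Z)r^q)$, and let $\tilde\mu$ be the push measure formed from $\tilde X,\tilde u,\tilde E$. Then $\tilde\mu(B)=\mu(Z\circ\delta_rB)/(m(Z)r^s)$, and

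$$\mathscr P_\mu(Z,r)=\int(1+\|\bar Z\|)^{-s}(1+r\|\bar Z\|)^{-L}\,\tilde\mu(d\bar Z). \tag{15}$$

Write $\Omega_a=[-a,a]^{k+1}$. In particular,

$$\tilde\mu([-1,1]\times\Omega_3)\le K\mathscr P_\mu(Z,r). \tag{16}$$

Let $[t_0,t_1]$ be the part of $[-1,1]$ on which $\tilde X$ is defined. At these times the density under $\tilde E$ of the transformed free state $\tilde X^0(t)$ lies between $1/K$ and $K$ on $\Omega_3$, by (13).

**Lemma 5.** *If $\chi$ is smooth and supported in $\Omega_3$, and $t\in[t_0,t_1]$, then*

$$|\tilde E\chi(\tilde X(t))-\tilde E\chi(\tilde X^0(t))|\le K\|\chi\|_{C^1}\,\mathscr P_\mu(Z,r).$$

**Proof.** The free semigroup is $T_\ell\chi(X)=E\chi(e^{\ell S}X+D_\ell\Xi)$, where $\Xi$ has a nondegenerate centered Gaussian density $g$. By Itô's formula, applied from the initial time, the difference to be estimated is

$$\int_{\bar t<t}\partial_yT_{t-\bar t}\,\chi(\bar X)\ \tilde\mu(d\bar t,d\bar X).$$

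Put $\ell=t-\bar t$. For $\ell\le1$, differentiate $\chi$ under the expectation. For $\ell\ge1$, differentiate the density in

$$T_\ell\chi(\bar X)=\ell^{-q}\int\chi(X)\,g(D_\ell^{-1}X-e^SD_\ell^{-1}\bar X)\,dX,$$

which produces a factor $\ell^{-\beta}$. With $\ell_1=\max(1,\ell)$ and $\omega=1+\|(0,\bar X)\|/\ell_1$, both cases give

$$|\partial_yT_\ell\chi(\bar X)|\le K\|\chi\|_{C^1}\ell_1^{-s}\exp(-|D_{\ell_1}^{-1}\bar X|^2/K)\le K\|\chi\|_{C^1}\ell_1^{-s}\omega^{-s-L}.$$

Now $|\bar t|\le2\ell_1$ and $r\ell_1\le1$. So $1+\|\bar Z\|\le3\ell_1\omega$ and $1+r\|\bar Z\|\le3\omega$, and the result follows from (15). Q.E.D.

Let $\mu^*$ be the push measure of the same feedback at a second intensity $\theta^*$. The next lemma transfers a push from one system to the other.

**Lemma 6.** *For each $\Lambda>0$ there is a $\lambda>0$, independent of $u,Z,r$, such that*

$$\mu^*(B(Z,r))\ge m(Z)r^s\quad\text{and}\quad\mathscr P_{\mu^*}(Z,r)\le\Lambda\qquad\text{imply}\qquad\mathscr P_\mu(Z,r)\ge\lambda.$$

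**Proof.** Use local coordinates for both systems, and omit the tilde on the states $X,X^*$.

$1^\circ$. We first find one bounded piece of path with a definite displacement. A *visit* begins when $X^*$ is in $\Omega_1$, and ends when it next reaches $\partial\Omega_2$, or at $t_1$. Let $\nu$ count the successive visits in $[t_0,t_1]$.

Take a smooth $\chi\ge0$ which equals 1 on $\Omega_1$ and is supported in the interior of $\Omega_2$. The increments of $\chi(X^*)$ over the visits sum to at most $\chi(X^*(t_1))-\nu$. With $\mathscr L$ the free generator, Itô's formula gives

$$\tilde E\nu\le\tilde E\chi(X^*(t_1))+\int_{t_0}^{t_1}\tilde E|\mathscr L\chi(X^*)|\,dt+\int_{\{|t|\le1\}}|\partial_y\chi|\,d\tilde\mu^*\le K(1+\Lambda).$$

The last step uses (16), and Lemma 5 for a cutoff function equal to 1 on $\Omega_2$.

By the first hypothesis, the total displacement during visits has $\tilde E$-integral at least 1. Hence some sample path has a visit with displacement at least $\gamma$, where $\gamma\in(0,1]$ depends only on $\Lambda$. Fix this path.

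Divide the visit into $n=\lceil200/\gamma\rceil$ equal parts, and put $\delta=2/n\le\gamma/100$. One part $[t_2,t_3]$ has length at most $\delta$ and displacement at least $\gamma/n\ge50\delta^2$. On it $X^*$ stays in $\Omega_2$.

$2^\circ$. Let $\Gamma\subset\Omega_3$ be the box

$$0<y-y^*(t_2)<\delta^2,\qquad4\delta<v_1-v_1^*(t_2)<5\delta,\qquad|v_i|<\tfrac12\ \ (i\ge2).$$

Lemma 5, applied to a bump function in $\Gamma$, gives

$$\tilde E1_\Gamma(X(t_2))\ge c_\delta-K_\delta\mathscr P_\mu(Z,r),\qquad c_\delta>0.$$

Given $X(t_2)\in\Gamma$, with probability at least a constant $p_0>0$ the Brownian increment stays below $1/\theta$ in absolute value on $[t_2,t_3]$. On this event $|v_i|\le2$ there for $i\ge2$. Since also $|v_2^*|\le2$, we have $0\le v_1-v_1^*\le9\delta$ throughout.

The two systems have the same feedback. By Lemma 1, the displacement of $X$ on $[t_2,t_3]$ is at least $50\delta^2-\delta^2-9\delta^2$. Until this displacement reaches $\delta^2$, the state remains in $\Omega_3$. So (16) yields

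$$K\mathscr P_\mu(Z,r)\ge\delta^2p_0\big(c_\delta-K_\delta\mathscr P_\mu(Z,r)\big),$$

which bounds the potential from below. Q.E.D.

**Theorem 2.** *Consider (12) with $k\ge2$ and initial density $m$. For any $\theta,\theta^*>0$ there is a $c=c(k,\theta,\theta^*)>0$ such that*

$$J_\theta(u)\ge c\,J_{\theta^*}(u)$$

*for every admissible $u$ with values in $[0,1]$, whatever its Lipschitz constant.*

**Proof.** Consider the points $Z$ at which $\mu^*(B(Z,r))<m(Z)r^s$ for all dyadic $r\le1$. Any bounded set of these points is covered by $O(r^{-q-1})$ balls of radius $r$ centered in the set. Since $s>q+1$, these points form a $\mu^*$-null set.

For every other $Z$, let $r(Z)$ be the largest dyadic $r\le1$ with $\mu^*(B(Z,r))\ge m(Z)r^s$. For each fixed $K_0>1$,

$$\mu^*(B(Z,K_0r(Z)))\le Km(Z)r(Z)^s. \tag{17}$$

If $2K_0r(Z)\le1$, this follows from maximality. Otherwise use the bound $\mu^*(B(Z,K_0))\le Km(Z)$. That bound holds because $u\le1$ and the state is within Euclidean distance 1 of the free state.

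By Vitali's selection, there are disjoint balls $B(Z_i,r_i)$, with $r_i=r(Z_i)$, whose enlargements by a fixed factor $K_0$ cover $\mu^*$-almost every point. By (17),

$$J_{\theta^*}(u)\le K_1\sum_im(Z_i)r_i^s.$$

By Lemma 4 for $\mu^*$, the terms with $\mathscr P_{\mu^*}(Z_i,r_i)>\Lambda$ contribute at most $K_1KJ_{\theta^*}(u)/\Lambda$. Choose $\Lambda=2K_1K$. For the remaining terms, Lemma 6 gives $\mathscr P_\mu(Z_i,r_i)\ge\lambda$. Lemma 4 for $\mu$ then gives

$$J_{\theta^*}(u)\le\tfrac12J_{\theta^*}(u)+K_1KJ_\theta(u)/\lambda.$$

Since $J_{\theta^*}(u)\le1$, the first term on the right can be absorbed. Q.E.D.

## 7. Limits to Further Extension

**The Acceleration Gives New Information.** Take (12) with $k=2$ and $\theta=1$, and the cost $E\int_0^1\ell(v_2)u\,dt$. Let $\ell$ be smooth, with $|\ell|\le1$, $\ell(0)=-1$ and $\ell=1$ outside $(-\delta,\delta)$.

The free density is comparable to $m$, so $P\{|v_2|<\delta\mid y,v_1\}\le K\delta$. For small $\delta$, the control $u=0$ therefore satisfies the maximum principle given $y$, and even given $(y,\dot y)$. It violates (11), so Theorem 1 shows that it is not optimal.

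**The Germ Cannot Be Used.** Let $k\ge2$. In (12), let $\theta$ take the values 1 and 2 with equal probability, independently of $X(0)$ and $z$. Adjoin $\theta$ to the state as a constant coordinate. Adjoin also

$$dx_0=\ell(\theta)u\,dt,\qquad x_0(0)=0,$$

where $\ell$ is smooth and compactly supported, $\ell(2)=-1$ and $\ell(1)=2/c(k,1,2)$. The problem is to minimize $Ex_0(1)$, without constraints. Assumptions (I-1)–(I-3) hold. Define the *germ* of the optimal output by

$$\mathscr G_t=\bigcap_{0<\delta<t}\sigma\big(\hat y(\tau):\ t-\delta\le\tau\le t\big).$$

**Theorem 3.** *In this problem $\hat u=0$ is globally optimal. At every $t\in(0,1)$, inequality (11) holds, but it fails for every nonzero multiplier $\alpha_0\le0$ when $\mathscr J_t$ is replaced by any of the following:*

*(i) the germ $\mathscr G_t$;*

*(ii) for $k=2$, any $\sigma$-algebra $\mathscr H$ with $\mathscr J_t\subsetneq\mathscr H\subset\mathscr G_t$;*

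*(iii) for $k=2$, the $\sigma$-algebra generated by $\mathscr J_t$ and $\hat y(t-\delta)$, for any $0<\delta\le t$.*

**Proof.** By Theorem 2, the cost of any admissible $u$ is

$$\tfrac12[\ell(1)J_1(u)-J_2(u)]\ge\tfrac12J_2(u)\ge0.$$

So $\hat u=0$ is optimal. Every $t\in(0,1)$ is regular, and Theorem 1 gives (11). Here $p(t)=\alpha_0e_0$ with $\alpha_0<0$. Thus (11), with a $\sigma$-algebra $\mathscr H$ in place of $\mathscr J_t$, says that

$$E[\ell(\theta)\mid\mathscr H]\ge0. \tag{18}$$

$1^\circ$. Write $X(t)=e^{tS}X(0)+\theta\Xi_t$, where $\Xi_t$ is a linear functional of $z$. With $B(\tau)=z(t-\tau)-z(t)$, Taylor's formula gives

$$\hat y(t-\tau)=\sum_{i=0}^kv_i(t)\frac{(-\tau)^i}{i!}+\theta\zeta(\tau),$$

where $\zeta$ is $(-1)^k$ times the $k$-fold integral of $B$. The quadratic variation of $v_k$ determines $\theta$. So the output on $[t-\delta,t]$ generates the same $\sigma$-algebra as $X(t)$, $\theta$ and $B|_{[0,\delta]}$.

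Relative to the product of Lebesgue measure and the laws of $\theta$ and $B$, the triple $(X(t),\theta,B)$ has the positive density $m(e^{-tS}(X-\theta\Xi_t))$. Its three members are therefore independent under an equivalent probability. Blumenthal's zero–one law, with an independent initial $\sigma$-algebra, gives

$$\mathscr G_t=\sigma(X(t),\theta).$$

In particular $\{\theta=2\}\in\mathscr G_t$, and (18) fails on this event. This proves (i).

$2^\circ$. For $k=2$ we have $\mathscr J_t=\sigma(X(t))$. An event in $\mathscr H\setminus\mathscr J_t$ has the form $\{X(t)\in A_\theta\}$, where the Borel sets $A_1,A_2$ differ on a set of positive Lebesgue measure. Passing to the complement if necessary, suppose that $A_2\setminus A_1$ has positive measure. Intersect the event with $\{X(t)\in A_2\setminus A_1\}$. The result belongs to $\mathscr H$, has positive probability, and lies in $\{\theta=2\}$. So (18) fails, which proves (ii).

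$3^\circ$. The $\sigma$-algebra in (iii) is generated by $X(t)$ and $Y=\theta\zeta(\delta)$. Let $g$ be the centered Gaussian density of $\zeta(\delta)$. Given $\theta$, the density of $(X(t),Y)$ is

$$\theta^{-1}g(Y/\theta)\ E\big[m(e^{-tS}(X-\theta\Xi_t))\ \big|\ \zeta(\delta)=Y/\theta\big].$$

Conditionally, $\Xi_t$ is Gaussian, with fixed covariance and with mean linear in $Y$. So the last factor lies between $K^{-1}(1+|X|+|Y|)^{-6}$ and $K$. The ratio $g(Y/2)/g(Y)$ grows faster than any power of $|Y|$. Hence $P\{\theta=2\mid X(t),Y\}\to1$ as $|Y|\to\infty$, uniformly for $|X(t)|\le1$. Thus (18) fails with positive probability. Q.E.D.
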